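\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\def\E{{\mathbb E}}
\def\C{{\mathbb C}}
\def\ii{{\mathrm i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A reverse volume inequality for quantum Fisher information and
the Schmidt number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a density matrix and let $C_\rho$ be the covariance
matrix of $N$ observables. Let $\omega$ be an extension of $\rho$ to a
system with an ancilla, and let $Q^f_\omega$ be the matrix of the same
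observables for a regular quantum Fisher information, normalized to
equal the covariance on pure states. The volume inequality
$$
\det C_\rho\geq\det Q^f_\omega
$$
is an equality when $\omega$ is pure. We ask how close to equality one
can come with limited entanglement.

We prove that, in any finite dimension, some extension of Schmidt
number at most $k$ satisfies the reverse inequality
$$
\det C_\rho\leq\Bigl(1+\frac1{k\sqrt{N+1}}\Bigr)^{N}\det Q^f_\omega .
$$
For separable extensions ($k=1$) the constant is optimal when $N+1$ is
a square, and we find the cases of equality. For all $N$ and $k$ it is
optimal within a factor $e^2$. If $k\to\infty$ and
$\sqrt N/k\to t<\infty$, the optimal constant tends to
$\max\{1,e^{t-1}\}$. We also prove that one extension of Schmidt number
at most $k$ recovers, as Fisher information, a fraction
$1-(1+o(1))/(4k^2)$ of the variance of every observable, and that the
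coefficient $1/4$ is optimal as $k\to\infty$.

\smallskip
\noindent 2020 {\sl Mathematics Subject Classification.} Primary 81P45,
94A17; Secondary 15A45, 60B20, 81P42.

\noindent {\sl Key words and phrases.} Generalized variance, quantum
Fisher information, Schmidt number, concave roof, harmonic mean.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_N$ be self-adjoint $n\times n$ matrices and let $\rho$
be a state. Two Gram matrices are attached to these data. The first is
the symmetrized covariance matrix $C_\rho:=\{\Cov_\rho(A_h,A_j)\}$,
whose determinant is the generalized variance. The second is
$$
Q^f_\rho:=\Bigl\{\frac{f(0)}2\langle \ii[\rho,A_h],\ii[\rho,A_j]
\rangle_{\rho,f}\Bigr\},
$$
where $\langle\cdot,\cdot\rangle_{\rho,f}$ is the quantum Fisher
information of an operator monotone function with $f(0)>0$. The volume
inequality
\begin{equation}\label{vol}
\det C_\rho\geq\det Q^f_\rho
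\end{equation}
was conjectured by Gibilisco, Imparato and Isola in \cite{GII}, where
the real case $N=3$ is proved. The general case is due to Andai
\cite{Andai} and to the same three authors \cite{GII2}.

Now let $\omega$ be a state on $\C^n\otimes\C^m$ with first marginal
$\rho$, and replace $A_h$ by $A_h\otimes I$. The left side of
(\ref{vol}) stays the same, while the right side becomes
$\det Q^f_\omega$ and depends on the correlations with the ancilla. A
purification of $\rho$ gives equality, but its Schmidt rank is the rank
of $\rho$, which may be arbitrarily large. This leads to our question:
{\sl how much of the generalized variance can be turned into Fisher
information by a separable extension, or by one of Schmidt number at
most $k$?}

The question joins two side remarks of \cite{GII}. One is an example in
which Fisher information distinguishes an entangled state from a
separable one and covariance does not. The other is that the generalized
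variance is not concave, so that Hansen's proof of the case $N=1$
\cite{Hansen}, by decomposition into pure states, cannot be applied to
the determinants. That proof can still be applied to the matrices. It
places the average covariance matrix of any pure decomposition between
$Q^f_\rho$ and $C_\rho$, and for $k=1$ our question is how large the
determinant of this intermediate matrix can be made.

We prove that some extension of Schmidt number at most $k$ satisfies
\begin{equation}\label{rev}
\det C_\rho\leq\Bigl(1+\frac1{k\sqrt{N+1}}\Bigr)^N\det Q^f_\omega .
\end{equation}
The constant does not depend on $n$, $\rho$ or $f$. It is at most
$e^{\sqrt N/k}$, whereas a fixed loss in each direction would give a
constant exponential in $N$. For $k=1$ and $N=d^2-1$ it is attained by
the generalized Gell-Mann matrices. In particular the optimal constant
for $N=3$ and $k=1$ is $27/8$, attained by the Pauli matrices. When
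$k\to\infty$ and $\sqrt N/k\to t$, the optimal constant tends to
$\max\{1,e^{t-1}\}$. Finally, if one extension has to serve all
observables at once, the worst relative loss of variance is asymptotic to
$1/(4k^2)$. Thus, for small $\varepsilon$, a Schmidt number of about
$1/(2\sqrt\varepsilon)$ keeps the relative loss below $\varepsilon$ in
every dimension.

The closest earlier results decide when there is no loss at all. A pure
decomposition that preserves the covariance matrix exists for $N=1$
(T\'oth and Petz \cite{TP}) and for $N=2$ (L\'eka and Petz \cite{LP}).
Petz and Virosztek \cite{PV} characterized the families of observables
for which this holds in every state, and showed that the Pauli matrices
are not such a family; see also L\'eka \cite{Leka}. Quantitative results
are known for a full basis of $su(d)$. For that model Ballester
\cite{Ballester} compared entangled and separable strategies, and Du,
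Liu, Fadel, Vitagliano and He \cite{Du} bounded the trace of the Fisher
matrix from above in terms of the Schmidt number. Our lower bounds on
the optimal constants come from this known example. Our contribution is
the matching estimates for arbitrary states and observables. For one
parameter, averages over decompositions appear in quantum steering
\cite{YFG}, and the least optimal ancilla for a channel is studied in
\cite{Naikoo}. The opposite problem, of making the average covariance
small, is treated in \cite{Yu} \cite{WQ}.

The paper is organized as follows. Section \ref{prel} reduces extensions
to decompositions of $\rho$. Section \ref{harm} proves an inequality for
the harmonic mean, which is the source of $\sqrt{N+1}$ in (\ref{rev}).
The three theorems are stated in Section \ref{stat}. Section \ref{low}
treats the cases without loss and the Gell-Mann example. We prove
(\ref{rev}) in Section \ref{core}. Section \ref{rand} constructs random
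unit vectors with small overlaps, and Section \ref{large} uses them to
obtain the two limits.

\section{Quantum Fisher information, extensions and decompositions}
\label{prel}

Let $M_{n,sa}$ be the real space of self-adjoint complex $n\times n$
matrices. A state is a positive semidefinite matrix of trace one, not
necessarily faithful. We set
$$
\Cov_\rho(A,B):={\rm Re}\Tr(\rho AB)-\Tr(\rho A)\Tr(\rho B),\qquad
\Var_\rho(A):=\Cov_\rho(A,A).
$$
Let ${\cal F}^{\,r}_{op}$ be the class of operator monotone functions
$f:(0,\infty)\to(0,\infty)$ with $f(1)=1$, $f(x)=xf(1/x)$ and
$f(0):=\lim_{x\to0}f(x)>0$. They label the regular quantum Fisher
informations \cite{Petz} \cite{Hansen}.

\begin{definition}
For $f\in{\cal F}^{\,r}_{op}$ and $x,y>0$ set
$$
c_f(x,y):=\frac{f(0)(x-y)^2}{2yf(x/y)},
$$
and extend $c_f$ continuously by $c_f(x,0)=c_f(0,x)=x/2$ for $x\ge0$. If
a state $\omega$ has eigenvalues $w_i$, and a self-adjoint matrix $X$ has
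entries $X_{ij}$ in a corresponding eigenbasis, set
$$
I^f_\omega(X):=\sum_{i,j}c_f(w_i,w_j)|X_{ij}|^2 .
$$
\end{definition}

This is the metric adjusted skew information. For faithful $\omega$ it
equals $\frac{f(0)}2\langle\ii[\omega,X],\ii[\omega,X]\rangle_{\omega,f}$.
It is continuous in $\omega$, so the next result holds on all states.

\begin{theorem}{\rm\cite{Hansen}}\label{hansen}
The function $\omega\mapsto I^f_\omega(X)$ is convex, and
$I^f_\omega(X)\leq\Var_\omega(X)$, with equality when $\omega$ is pure.
\end{theorem}

A state on $\C^n\otimes\C^m$ has {\sl Schmidt number} at most $k$ if it
is a mixture of pure states whose marginals have rank at most $k$
\cite{TH}. For $k=1$ these are the separable states.

\begin{definition}
A {\sl $k$-extension} of $\rho$ is a state $\omega$ on
$\C^n\otimes\C^m$, for some $m$, with first marginal $\rho$ and Schmidt
number at most $k$. A {\sl $k$-decomposition} of $\rho$ is a probability
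measure $\mu$ on the states of rank at most $k$ with
$\int\sigma\,d\mu(\sigma)=\rho$. For $A\in M_{n,sa}$ set
$$
M_\mu(A):=\int\Var_\sigma(A)\,d\mu(\sigma),\qquad
L_\mu(A):=\int\bigl(\Tr(\sigma A)-\Tr(\rho A)\bigr)^2d\mu(\sigma).
$$
\end{definition}

Once $A_1,\dots,A_N$ are fixed, a quadratic form on $M_{n,sa}$ gives a
real symmetric $N\times N$ matrix, by evaluation on $\sum_hx_hA_h$. We
write $C_\rho$, $Q^f_\omega$, $M_\mu$ and $L_\mu$ for the matrices of
$\Var_\rho(A)$, $I^f_\omega(A\otimes I)$, $M_\mu(A)$ and $L_\mu(A)$. All
four are positive semidefinite, and expanding the square gives
\begin{equation}\label{total}
C_\rho=M_\mu+L_\mu .
\end{equation}
They do not change if multiples of $I$ are added to the $A_h$. An
invertible real linear change of the $A_h$ multiplies their determinants
by a common factor.

The $k$-decompositions of $\rho$ form a non-empty, convex, weakly compact
set, on which $M_\mu$ and $L_\mu$ are affine and continuous.

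\begin{proposition}\label{red}
For every $k$-extension $\omega$ there is a $k$-decomposition $\mu$ with
$I^f_\omega(A\otimes I)\leq M_\mu(A)$ for all $A$ and $f$. For every
$k$-decomposition $\mu$ there is a $k$-extension $\omega$ with
$I^f_\omega(A\otimes I)=M_\mu(A)$ for all $A$ and $f$.
\end{proposition}
\begin{proof}
Write $\omega=\sum_u\pi_u\Psi_u$, where $\Psi_u$ is pure and its first
marginal $\sigma_u$ has rank at most $k$. Theorem \ref{hansen} gives
$I^f_\omega(A\otimes I)\leq\sum_u\pi_u\Var_{\sigma_u}(A)$.

Conversely, $M_\mu$ depends only on the first two moments of $\mu$. By
Carath\'eodory's theorem we may suppose that $\mu$ has finitely many
atoms $\sigma_u$, with masses $\pi_u$. Take purifications $\Psi_u$ on
$\C^n\otimes\C^k$, add a classical register to the ancilla, and set
$\omega:=\sum_u\pi_u\Psi_u\otimes|u\rangle\langle u|$. Both $\omega$ and
$A\otimes I$ are block diagonal in $u$, and $c_f$ is homogeneous of
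degree one. Hence
$$
I^f_\omega(A\otimes I)=\sum_u\pi_uI^f_{\Psi_u}(A\otimes I)=M_\mu(A).
$$
\end{proof}

\section{The harmonic mean and a trace inequality}\label{harm}

\begin{definition}
Let $H(x,y):=2xy/(x+y)$ be the harmonic mean, with $H(0,0):=0$. For
$0\le x<1$ set $\varphi(x):=x^2/(1-x^2)$.
\end{definition}

The function $\varphi$ is strictly increasing and strictly convex.

\begin{proposition}\label{scalar}
If $(q_i)$ is a probability vector with all $q_i<1$, then
$$
\sum_{i\neq j}\varphi(H(q_i,q_j))+\sum_i(1-q_i)\varphi(q_i)\leq1 .
$$
Equality implies that the non-zero $q_i$ are equal.
\end{proposition}
\begin{proof}
We have $H(x,y)^2\leq xy$, strictly if $x,y$ are positive and distinct.
Comparing geometric series term by term, we get
$$
\varphi(H(x,y))\leq\frac{xy}{1-xy}\leq
\frac{xy}2\Bigl(\frac1{1-x^2}+\frac1{1-y^2}\Bigr).
$$
The first sum is therefore at most
$\sum_iq_i(1-q_i)/(1-q_i^2)=\sum_iq_i/(1+q_i)$. The second sum equals
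$\sum_iq_i^2/(1+q_i)$. These two expressions add up to $1$.
\end{proof}

\begin{proposition}\label{trace}
Let $\tau$ be a state and let $B_1,\dots,B_N\in M_{n,sa}$ satisfy
$\Tr(\tau B_h)=0$ and $\Cov_\tau(B_h,B_j)=\delta_{hj}$. Then
$$
\sum_{h=1}^N\Tr(\tau B_h\tau B_h)\leq\frac N{\sqrt{N+1}} .
$$
Equality implies that $\tau=P/d$, where $P$ is a projection of rank
$d=\sqrt{N+1}$ that commutes with every $B_h$.
\end{proposition}
\begin{proof}
If $\tau$ is pure the left side is zero. Otherwise its eigenvalues $q_i$
are all less than $1$. In an eigenbasis of $\tau$ put
$$
w^h_{ij}:=\frac{q_i+q_j}2|(B_h)_{ij}|^2,\qquad
r_h:=\Tr(\tau B_h\tau B_h)=\sum_{i,j}w^h_{ij}H(q_i,q_j).
$$
For each $h$ we have $\sum_{i,j}w^h_{ij}=\Var_\tau(B_h)=1$.

The matrices $I,B_1,\dots,B_N$ are orthonormal for the positive
semidefinite form ${\rm Re}\Tr(\tau AB)$. Let $E_{ij}$ be the matrix
units. For $i\neq j$, Bessel's inequality applied to $E_{ij}+E_{ji}$ and
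to $\ii(E_{ij}-E_{ji})$ gives
$$
(q_i+q_j)\sum_h({\rm Re}(B_h)_{ij})^2\leq1,\qquad
(q_i+q_j)\sum_h({\rm Im}(B_h)_{ij})^2\leq1 .
$$
Applied to $E_{ii}$ it gives $q_i+q_i\sum_h(B_h)_{ii}^2\leq1$, where the
first term comes from $I$. Thus
$$
\sum_hw^h_{ij}\leq1\quad(i\neq j),\qquad\sum_hw^h_{ii}\leq1-q_i .
$$
Let $\bar r$ be the average of the $r_h$. Using Jensen's inequality
twice, and then these bounds and Proposition \ref{scalar}, we obtain
\begin{equation}\label{chain}
N\varphi(\bar r)\leq\sum_h\varphi(r_h)\leq
\sum_h\sum_{i,j}w^h_{ij}\varphi(H(q_i,q_j))\leq1 .
\end{equation}
Since $\varphi(1/\sqrt{N+1})=1/N$, it follows that
$\bar r\leq1/\sqrt{N+1}$.

If $\bar r=1/\sqrt{N+1}$, all three inequalities in (\ref{chain}) are
equalities. The first gives $r_h=1/\sqrt{N+1}$ for every $h$. The third
gives $\tau=P/d$ for a projection $P$ of some rank $d$, so that
$H(q_i,q_j)$ is either $1/d$ or $0$. The second gives $H(q_i,q_j)=r_h$
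whenever $w^h_{ij}>0$. Hence $d=\sqrt{N+1}$, and $(B_h)_{ij}=0$ whenever
$q_i>0=q_j$. The last condition says that $B_h$ commutes with $P$.
\end{proof}

\section{The $N$-volume theorems for extensions}\label{stat}

\begin{definition}
Given $\rho$ and $A_1,\dots,A_N$, set
$$
V_k:=\max_\omega\det Q^f_\omega=\max_\mu\det M_\mu,
$$
where $\omega$ ranges over the $k$-extensions and $\mu$ over the
$k$-decompositions of $\rho$. Let $\Gamma(N,k)$ be the least constant
such that $\det C_\rho\leq\Gamma(N,k)V_k$ for all $n$, $\rho$ and
$A_1,\dots,A_N$.

Let $\varepsilon_k$ be the least $\varepsilon$ such that every state
$\rho$, in every finite dimension, has a $k$-extension $\omega$ with
$$
I^f_\omega(A\otimes I)\geq(1-\varepsilon)\Var_\rho(A)\qquad
\forall A\in M_{n,sa}.
$$
\end{definition}

By Proposition \ref{red} and compactness, the two maxima exist and agree,
and none of these quantities depends on $f\in{\cal F}^{\,r}_{op}$. By
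(\ref{total}) we have $V_k\leq\det C_\rho$, so $\Gamma(N,k)\geq1$.

\begin{theorem}\label{main}
For all $n,N,k\geq1$, every state $\rho$ and all
$A_1,\dots,A_N\in M_{n,sa}$,
\begin{equation}\label{maineq}
\det C_\rho\leq\Bigl(1+\frac1{k\sqrt{N+1}}\Bigr)^NV_k .
\end{equation}
If $k=1$ and $\det C_\rho>0$, equality holds exactly when $N=d^2-1$ for
an integer $d$, $\rho=P/d$ for a projection $P$ of rank $d$, and every
$A_h$ commutes with $\rho$. Moreover
$$
\Gamma(d^2-1,1)=\Bigl(1+\frac1d\Bigr)^{d^2-1}\quad(d\geq2),\qquad
e^{\sqrt N/k-2}\leq\Gamma(N,k)\leq e^{\sqrt N/k}.
$$
\end{theorem}

\begin{theorem}\label{limit}
If $k\to\infty$ and $\sqrt N/k\to t\in[0,\infty)$, then
$$
\Gamma(N,k)\longrightarrow\max\{1,e^{t-1}\}.
$$
\end{theorem}

\begin{theorem}\label{all}
For every $k\geq1$,
$$
\frac1{4k^2-1}\leq\varepsilon_k\leq\frac4{(k+1)^2}.
$$
Moreover $4k^2\varepsilon_k\to1$ as $k\to\infty$.
\end{theorem}

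\begin{remark}
$(i)$ Consider the estimation of $x$ near $0$ in
$\exp(\ii\sum_hx_hA_h)$. Any probe $\omega'$, with an ancilla of any
finite size, satisfies $Q^f_{\omega'}\leq C_\rho$, where $\rho$ is its
first marginal. The theorems therefore bound the Fisher information lost
when $\omega'$ is replaced by a suitable random probe, whose label is
recorded and whose ancilla has dimension $k$.

$(ii)$ We do not determine $\varepsilon_k$ for fixed $k$. Nor do we
determine $\Gamma(N,k)$ exactly outside the cases given in Theorem
\ref{main} and Corollary \ref{lower}.
\end{remark}

\section{Length, area and Gell-Mann matrices}\label{low}

We first recall a standard rank reduction (see \cite{Pataki}), which is
also the mechanism in \cite{PV} \cite{Leka}.

\begin{proposition}\label{rank}
Given $A_1,\dots,A_N$, every state $\rho$ is a finite mixture
$\sum_u\pi_u\rho_u$ of states with $\rank\rho_u\leq\sqrt{N+1}$ and
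$\Tr(\rho_uA_h)=\Tr(\rho A_h)$ for all $u,h$. In particular
$C_\rho=\sum_u\pi_uC_{\rho_u}$.
\end{proposition}
\begin{proof}
The states with the same $N$ expectations as $\rho$ form a compact convex
set, and $\rho$ is a finite mixture of its extreme points. Suppose a point
$\sigma$ of this set has rank $r$ with $r^2>N+1$. Then some non-zero
self-adjoint $X$ on the range of $\sigma$ satisfies $\Tr X=0$ and
$\Tr(XA_h)=0$ for all $h$. Both $\sigma\pm sX$ belong to the set for
small $s$, so $\sigma$ is not extreme.
\end{proof}

Thus $\Gamma(1,1)=\Gamma(2,1)=1$: separable extensions recover length and
area exactly, as follows from \cite{TP} \cite{LP}. The trace estimate in
the next proposition is the one behind \cite[Eq.~(11a)]{Du}.

\begin{proposition}\label{gm}
Let $d\geq2$, $N=d^2-1$ and $\rho=I/d$. Let $A_1,\dots,A_N\in M_{d,sa}$
be traceless, with $\Tr(A_hA_j)=d\,\delta_{hj}$. Then $C_\rho=I$, every
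$k$-decomposition satisfies $\Tr L_\mu\geq d/k-1$, and
$$
V_k\leq\Bigl(1-\frac{d/k-1}{d^2-1}\Bigr)^{d^2-1}\leq e^{1-d/k}.
$$
\end{proposition}
\begin{proof}
If $\sigma$ has rank at most $k$, Parseval's identity gives
$$
\sum_h\Tr(\sigma A_h)^2=d\Tr(\sigma^2)-1\geq d/k-1 .
$$
Integrate, and apply the arithmetic-geometric mean inequality to the
eigenvalues of $M_\mu=I-L_\mu$.
\end{proof}

\begin{corollary}\label{lower}
Let $d:=\lfloor\sqrt{N+1}\rfloor$. Then
$\Gamma(N,k)\geq\max\{1,e^{d/k-1}\}$, and $\Gamma(N,k)=1$ if and only if
$k\geq d$. Furthermore $\varepsilon_k\geq1/(4k^2-1)$.
\end{corollary}
\begin{proof}
We check that $\Gamma(N,k)$ is non-decreasing in $N$. Choose a basis with
$\rho_{11}>0$, extend $\rho$ and the $A_h$ by zero to $\C^{n+1}$, and set
$A_{N+1}:=E_{1,n+1}+E_{n+1,1}$. Almost every state $\sigma$ in a
decomposition of $\rho$ is supported on $\C^n$. For such a state
$\Cov_\sigma(A_h,A_{N+1})=0$ when $h\leq N$, and
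$\Var_\sigma(A_{N+1})=\sigma_{11}$. So $\det C_\rho$ and every
$\det M_\mu$ are multiplied by the same factor $\rho_{11}$.

The claims on $\Gamma$ now follow from Propositions \ref{rank} and
\ref{gm}. For the last claim, use Proposition \ref{gm} in dimension $2k$.
The matrix $L_\mu$ then has size $4k^2-1$ and trace at least $1$, so it
has an eigenvalue at least $1/(4k^2-1)$.
\end{proof}

\begin{remark}
The loss for $N=3$ needs complex matrices. If $\rho$ and the $A_h$ are
real and $N\leq4$, the proof of Proposition \ref{rank} over the reals
gives states whose rank satisfies $r(r+1)/2\leq5$, that is, $r\leq2$. A
real state $uu^T+vv^T$ is the average of the pure states with vectors
$u\pm\ii v$, and these have the same expectations on real observables.
Hence $V_1=\det C_\rho$ in this case.
\end{remark}

\section{The main result: the reverse volume inequality}\label{core}

We use a variant of the Scrooge, or Gaussian adjusted projected, ensemble
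\cite{JRW} \cite{GLTZ}, whose fluctuations were bounded by Reimann
\cite{Reimann}. That ensemble weights a Gaussian vector by the square of
its norm. We weight it by the fourth power, which makes the second
moments polynomial, and we then correct its covariance so that the
barycenter is $\rho$.

Let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $\rho$, and
work in a corresponding eigenbasis. Fix an integer $0\leq\ell<k$ and put
$m:=k-\ell$. For $z>0$ define $q_i\geq0$ by
\begin{equation}\label{q}
q_i=z\lambda_i\quad(i\leq\ell),\qquad
q_i+\frac{q_i^2}m=z\lambda_i\quad(i>\ell).
\end{equation}
The sum of the $q_i$ increases continuously from $0$ to $\infty$ with
$z$. Choose $z$ so that this sum is $1$.

\begin{definition}
Let $\tau$ be the diagonal state with entries $q_i$, let $\Pi$ be the
projection on the coordinates $i>\ell$, and set $\tau':=\Pi\tau$.
\end{definition}

The states $\tau$ and $\rho$ have the same support. The $q_i$ are
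non-increasing, so $\|\tau'\|\leq1/(\ell+1)$.

\begin{lemma}\label{gauss}
There is a $k$-decomposition $\mu$ of $\rho$ such that, for every
$A\in M_{n,sa}$ and $B:=A-\Tr(\tau A)I$,
$$
zM_\mu(A)\geq\Var_\tau(A),\qquad
zL_\mu(A)\leq\frac1m\Tr(\tau'B\tau'B).
$$
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_m$ be independent standard complex Gaussian vectors in
$\C^n$, so that $\E\,g_lg_l^*=I$. Set
$$
X:=\tau^{1/2}\Bigl(I-\Pi+\frac1m\sum_{l=1}^m\Pi g_lg_l^*\Pi\Bigr)
\tau^{1/2}.
$$
This matrix is positive semidefinite, has rank at most $\ell+m=k$, and is
almost surely non-zero. Wick's formula gives, for $A,A'\in M_{n,sa}$,
\begin{equation}\label{wick}
\E\bigl[\Tr(XA)\Tr(XA')\bigr]
=\Tr(\tau A)\Tr(\tau A')+\frac1m\Tr(\tau'A\tau'A').
\end{equation}
Taking $A'=I$ and using (\ref{q}), we find
$\E[X\Tr X]=\tau+\tau'^2/m=z\rho$. In particular $\E(\Tr X)^2=z$.
Therefore
$$
\int F\,d\mu:=\frac1z\,\E\bigl[(\Tr X)^2F(X/\Tr X)\bigr]
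$$
defines a $k$-decomposition of $\rho$, and
$z\int\Tr(\sigma A)^2d\mu=\E\,\Tr(XA)^2$. By (\ref{wick}),
$$
zM_\mu(A)=z\Tr(\rho A^2)-\E\,\Tr(XA)^2
=\Var_\tau(A)+\frac1m\bigl[\Tr(\tau'^2A^2)-\Tr(\tau'A\tau'A)\bigr].
$$
The bracket is half the squared Hilbert-Schmidt norm of $[\tau',A]$,
which proves the first inequality. For the second, a variance is at most
a second moment, so
$$
zL_\mu(A)=zL_\mu(B)\leq\E\,\Tr(XB)^2=\frac1m\Tr(\tau'B\tau'B).
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may suppose $\det C_\rho>0$. Use Lemma \ref{gauss} with $\ell=0$, so
that $\tau'=\tau$ and $m=k$. Whether a variance vanishes depends only on
the support of the state, so $C_\tau$ is invertible too. After a linear
change and a shift of the observables we may suppose $C_\tau=I$ and
$\Tr(\tau A_h)=0$. Then $M_\mu\geq I/z$, and Proposition \ref{trace}
gives
\begin{equation}\label{key}
\Tr(M_\mu^{-1}L_\mu)\leq z\Tr L_\mu\leq
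\frac1k\sum_h\Tr(\tau A_h\tau A_h)\leq\frac N{k\sqrt{N+1}} .
\end{equation}
By (\ref{total}) and the arithmetic-geometric mean inequality,
$$
\frac{\det C_\rho}{\det M_\mu}
=\det\bigl(I+M_\mu^{-1/2}L_\mu M_\mu^{-1/2}\bigr)
\leq\Bigl(1+\frac{\Tr(M_\mu^{-1}L_\mu)}N\Bigr)^N .
$$
This proves (\ref{maineq}).

Let $k=1$. Equality in (\ref{maineq}) forces equality in the last step of
(\ref{key}). By Proposition \ref{trace}, $\tau=P/d$ with $d^2=N+1$, and
the $A_h$ commute with $P$. By (\ref{q}), $\rho=P/d$ as well.

Conversely, suppose these conditions hold and $\det C_\rho>0$. Then
$C_\rho$ and every $M_\mu$ depend only on the restrictions of the $A_h$
to the range of $P$. After a linear change and a shift, these
restrictions are as in Proposition \ref{gm}. Hence
$V_1\leq(d/(d+1))^N\det C_\rho$, and (\ref{maineq}) is an equality. This
also gives the value of $\Gamma(d^2-1,1)$.

Finally, the constant in (\ref{maineq}) is at most $e^{\sqrt N/k}$. The
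lower bound on $\Gamma(N,k)$ follows from Corollary \ref{lower}, because
$\lfloor\sqrt{N+1}\rfloor\geq\sqrt N-1$.
\end{proof}

\begin{corollary}\label{explicit}
For every $k\geq1$ one has $\varepsilon_k\leq4/(k+1)^2$.
\end{corollary}
\begin{proof}
In Lemma \ref{gauss},
$\Tr(\tau'B\tau'B)\leq\|\tau'\|\Tr(\tau B^2)\leq\Var_\tau(A)/(\ell+1)$.
Thus $M_\mu(A)\geq(k-\ell)(\ell+1)L_\mu(A)$. For
$\ell=\lfloor k/2\rfloor$ the coefficient is $\lfloor(k+1)^2/4\rfloor$.
Then (\ref{total}) gives $\Var_\rho(A)\geq\frac14(k+1)^2L_\mu(A)$, and
Proposition \ref{red} provides the extension.
\end{proof}

\section{Random unit vectors with small overlaps}\label{rand}

The two limits require a second decomposition, built from Gram matrices
of unit vectors. For equal weights and small $\delta$, the bound in the
next lemma is close to the Welch lower bound \cite{Welch}. The proof uses
the leave-one-out resolvent method for sample covariance matrices, as in
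\cite{SB}. We give the estimates in full, since they must be uniform in
the number of vectors.

\begin{lemma}\label{vectors}
For each $\delta\in(0,1/4)$ there is $k_0(\delta)$ with the following
property. Let $k\geq k_0(\delta)$, let $n$ be arbitrary, and let
$p_1,\dots,p_n\in[0,1]$ satisfy $\sum_lp_l\leq(1-4\delta)k$. Then there
are random unit vectors $x_1,\dots,x_n\in\C^k$ such that, for $i\neq j$,
$$
\E|\langle x_i,x_j\rangle|^2\leq\frac{(1-p_i)(1-p_j)}{D_0},\qquad
D_0:=\delta k+\sum_{l=1}^np_l(1-p_l).
$$
\end{lemma}
\begin{proof}
The symbols $O$ and $o$ refer to $k\to\infty$ with $\delta$ fixed. They
are uniform in $n$, in the $p_l$ and in all indices.

\smallskip\noindent{\sl Step 1: the construction.}
Call $l$ heavy if $p_l>1-\delta$, and light otherwise. There are fewer
than $k$ heavy indices. Assign orthonormal vectors to them, and identify
the orthogonal complement with $\C^{k'}$. The light vectors will lie in
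this complement, so only pairs of light indices need an estimate. From
now on all indices and sums are light. Set
$$
\gamma:=k'-\sum_lp_l,\qquad D:=\gamma+\sum_lp_l(1-p_l).
$$
The numbers $1-p_l$ of the heavy indices add up to at most $\delta k$.
Consequently $\gamma\geq3\delta k$ and $D_0+\delta k\leq D\leq k$. In
particular $D_0\leq(1-\delta)D$, and it is enough to prove
\begin{equation}\label{goal}
\E|\langle x_i,x_j\rangle|^2\leq(1+o(1))\frac{(1-p_i)(1-p_j)}D .
\end{equation}

Put $s_l:=p_l/(1-p_l)$, so that $s_l\leq1/\delta$ and
$\sum_ls_l\leq k/\delta$. Take independent standard complex Gaussian
vectors $g_l\in\C^{k'}$, and define
$$
R:=\Bigl(\gamma I+\sum_ls_lg_lg_l^*\Bigr)^{-1},\qquad
x_l:=\frac{R^{1/2}g_l}{\|R^{1/2}g_l\|}.
$$
Define $R_l$ and $R_{ij}$ like $R$, omitting the term $l$ or the two
terms $i,j$. All these matrices have norm at most $1/\gamma=O(1/k)$. By
interlacing, if $R'$ is $R_l$ or $R_{ij}$, then
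\begin{equation}\label{inter}
0\leq\Tr R'-\Tr R\leq2/\gamma,\qquad
0\leq\Tr(R'^2)-\Tr(R^2)\leq2/\gamma^2 .
\end{equation}
Let $g$ be a vector omitted in $R'$. Given $R'$, the variable
$g^*R'g-\Tr R'$ is a sum of independent centered exponential variables,
whose coefficients are the eigenvalues of $R'$. Therefore
\begin{equation}\label{four}
\E|g^*R'g-\Tr R'|^4\leq9\,\E\bigl(\Tr(R'^2)\bigr)^2=O(k^{-2}).
\end{equation}

\smallskip\noindent{\sl Step 2: the trace of $R$.}
As a function of the real coordinates of the $g_l$, $\Tr R$ has squared
gradient
$$
4\sum_ls_l^2\,g_l^*R^4g_l\leq\frac4\delta\Tr(R^3)=O(k^{-2}).
$$
Let $T:=\E\Tr R$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{poin}
\E(\Tr R-T)^2=O(k^{-2}).
\end{equation}
Put $a_l:=g_l^*R_lg_l$. By (\ref{inter})--(\ref{poin}),
$\E(a_l-T)^2=O(1/k)$. The Sherman-Morrison formula gives
$Rg_l=R_lg_l/(1+s_la_l)$, so the identity $\Tr(RR^{-1})=k'$ yields
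$$
k'=\gamma T+\sum_l\E\,\frac{s_la_l}{1+s_la_l}
=\gamma T+\sum_l\frac{s_lT}{1+s_lT}+O(k^{1/2}).
$$
Here we used that $y\mapsto s_ly/(1+s_ly)$ is $s_l$-Lipschitz on
$[0,\infty)$. The function $y\mapsto\gamma y+\sum_ls_ly/(1+s_ly)$ has
derivative at least $\gamma$ and takes the value $k'$ at $y=1$. Hence
\begin{equation}\label{one}
T=1+O(k^{-1/2}),\qquad\E(a_l-1)^2=O(1/k).
\end{equation}

\smallskip\noindent{\sl Step 3: the trace of $R^2$.}
In the same way, $\Tr R=\Tr(R^2R^{-1})$ yields
$$
T=\gamma\,\E\Tr(R^2)+\sum_ls_l\,\E\,\frac{g_l^*R_l^2g_l}{(1+s_la_l)^2}.
$$
The function $(1+s_ly)^{-2}$ is $(2/\delta)$-Lipschitz on $[0,\infty)$,
and $g_l^*R_l^2g_l\leq a_l/\gamma$. By (\ref{one}) and the Cauchy-Schwarz
inequality, replacing $a_l$ by $1$ in the denominator changes each
expectation by $O(k^{-3/2})$. Moreover
$\E\,g_l^*R_l^2g_l=\E\Tr(R_l^2)\geq\E\Tr(R^2)$ and
$s_l/(1+s_l)^2=p_l(1-p_l)$. It follows that
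$T\geq D\,\E\Tr(R^2)-O(k^{-1/2})$, and so
\begin{equation}\label{two}
\E\Tr(R^2)\leq(1+o(1))/D .
\end{equation}

\smallskip\noindent{\sl Step 4: the overlaps.}
Fix $i\neq j$ and set
$$
a:=g_i^*R_{ij}g_i,\quad b:=g_j^*R_{ij}g_j,\quad c:=g_i^*R_{ij}g_j,\quad
G:=\begin{pmatrix}a&c\\ \bar c&b\end{pmatrix},\quad\Delta:=\det G .
$$
When $\Delta>0$, the Woodbury identity shows that the Gram matrix of
$R^{1/2}g_i$ and $R^{1/2}g_j$ is $(G^{-1}+{\rm diag}(s_i,s_j))^{-1}$.
Computing this $2\times2$ inverse gives
\begin{equation}\label{overlap}
|\langle x_i,x_j\rangle|^2=\frac{|c|^2}{(b+s_i\Delta)(a+s_j\Delta)} .
\end{equation}
Given $R_{ij}$ and $g_j$, the variable $c$ is a centered complex Gaussian
of variance $g_j^*R_{ij}^2g_j\leq b/\gamma$. By (\ref{inter}),
(\ref{four}) and (\ref{two}),
$$
\E|c|^2=\E\Tr(R_{ij}^2)\leq(1+o(1))/D,\qquad\E|c|^4=O(k^{-2}).
$$
Consider the event that $|a-1|$, $|b-1|$ and $|c|$ are all at most
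$k^{-1/8}$. By (\ref{inter})--(\ref{one}), the bound on $\E|c|^4$ and
Markov's inequality, its complement has probability $O(k^{-3/2})$. On
this event $a$, $b$ and $\Delta$ are $1+o(1)$, so (\ref{overlap}) is at
most $(1+o(1))(1-p_i)(1-p_j)|c|^2$. On the complement the overlap is at
most $1$. Since $(1-p_i)(1-p_j)/D\geq\delta^2/k$, the contribution
$O(k^{-3/2})$ of the complement is negligible, and (\ref{goal}) follows.
\end{proof}

\section{Covariance, Fisher information and large Schmidt number}
\label{large}

In this section $\delta\in(0,1/4)$ is fixed,
$k>\max\{k_0(\delta),1/\delta\}$, and $\kappa:=(1-4\delta)k$.

\begin{definition}
Let $\lambda_i$ be the eigenvalues of $\rho$, and let $a^h_{ij}$ be the
entries of $A_h-\Tr(\rho A_h)I$ in a corresponding eigenbasis. Set
$$
\nu_i:=\sum_h\sum_j\lambda_i\lambda_j|a^h_{ij}|^2 .
$$
\end{definition}

By the Cauchy-Schwarz inequality,
\begin{equation}\label{half}
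\sum_i\nu_i^{1/2}\leq\Bigl(\sum_i\lambda_i\Bigr)^{1/2}
\Bigl(\sum_{h,i,j}\lambda_j|a^h_{ij}|^2\Bigr)^{1/2}=(\Tr C_\rho)^{1/2}.
\end{equation}
The next proof uses weights of the form $\nu/(\nu+\theta)$. Such weights
also occur in Liu's work \cite{Liu} on unbiased low-rank approximation,
with a different error criterion.

\begin{proposition}\label{weights}
Let $d>\kappa$ be real and $\alpha:=1-\kappa/d$. If
$\sum_i\nu_i^\alpha\leq d$, then $\rho$ has a $k$-decomposition with
$$
\Tr L_\mu\leq\frac d\kappa-1,\qquad L_\mu\leq\frac{C_\rho}{\delta k}.
$$
\end{proposition}
\begin{proof}
Put $\theta:=d/\kappa-1=\alpha/(1-\alpha)$ and
$p_i:=\nu_i/(\nu_i+\theta)$. Since
$(1-\alpha)\nu+\alpha\geq\nu^{1-\alpha}$, we have
$p_i\leq(1-\alpha)\nu_i^\alpha$. Hence $\sum_ip_i\leq(1-\alpha)d=\kappa$.

Take the vectors $x_i$ of Lemma \ref{vectors}, and multiply them by
independent uniform phases. Let $\mu$ be the law of the matrix
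$$
\sigma_{ij}:=\sqrt{\lambda_i\lambda_j}\,\langle x_i,x_j\rangle .
$$
This is a state of rank at most $k$ with diagonal $(\lambda_i)$. Averaging
over the phases gives $\E\sigma=\rho$. It also shows that, for two
off-diagonal entries, $\E[\sigma_{ij}\sigma_{i'j'}]=0$ unless
$(i',j')=(j,i)$. Thus, if $a_{ij}$ are the entries of $A-\Tr(\rho A)I$,
$$
L_\mu(A)=\sum_{i\neq j}\lambda_i\lambda_j|a_{ij}|^2\,
\E|\langle x_i,x_j\rangle|^2
\leq\frac1{D_0}\sum_{i,j}\lambda_i\lambda_j|a_{ij}|^2(1-p_i)^2 .
$$
The last step uses $2(1-p_i)(1-p_j)\leq(1-p_i)^2+(1-p_j)^2$ and symmetry.
The right side is at most $\Var_\rho(A)/(\delta k)$, which is the second
claim. For the first, sum over $A=A_1,\dots,A_N$ and use
$\nu_i(1-p_i)=\theta p_i$:
$$
\Tr L_\mu\leq\frac1{D_0}\sum_i\nu_i(1-p_i)^2
=\frac\theta{D_0}\sum_ip_i(1-p_i)\leq\theta .
$$
\end{proof}

\begin{corollary}\label{relative}
Suppose that $d=2\kappa$, or that $\kappa<d<2\kappa$ and
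$\rank\rho\leq d$. Then, for any $A_1,\dots,A_N$, there is a
$k$-decomposition of $\rho$ with
$$
\Tr L_\mu\leq\Bigl(\frac d\kappa-1\Bigr)\frac{\Tr C_\rho}{d^2},\qquad
L_\mu\leq\frac{C_\rho}{\delta k}.
$$
\end{corollary}
\begin{proof}
If $C_\rho=0$, every decomposition has $L_\mu=0$. Otherwise rescale the
observables so that $\Tr C_\rho=d^2$. Then $\sum_i\nu_i^{1/2}\leq d$ by
(\ref{half}). For $d=2\kappa$ this is the hypothesis of Proposition
\ref{weights}. In the other case $\alpha<1/2$ and at most $d$ of the
$\nu_i$ are non-zero, so H\"older's inequality gives
$$
\sum_i\nu_i^\alpha\leq
\Bigl(\sum_i\nu_i^{1/2}\Bigr)^{2\alpha}d^{1-2\alpha}\leq d .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Let $d:=\sqrt{N+1}$. To bound $\Gamma(N,k)$ from above we may suppose
$C_\rho=I$. We claim that some $k$-decomposition satisfies
\begin{equation}\label{claim}
\Tr L_\mu\leq\max\{0,d/\kappa-1\},\qquad L_\mu\leq I/(\delta k).
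\end{equation}

If $d\leq\kappa$, Proposition \ref{rank} gives $L_\mu=0$.

If $\kappa<d<2\kappa$, write $\rho=\sum_u\pi_u\rho_u$ as in Proposition
\ref{rank}. Apply Corollary \ref{relative} to each $\rho_u$, obtaining
$\mu_u$, and set $\mu:=\sum_u\pi_u\mu_u$. The $A_h$ have the same
expectations in all the $\rho_u$, so $L_\mu=\sum_u\pi_uL_{\mu_u}$. Now
(\ref{claim}) follows from $\sum_u\pi_uC_{\rho_u}=I$ and $N\leq d^2$.

If $d\geq2\kappa$, then $\alpha=1-\kappa/d$ lies in $[1/2,1)$. We have
$\sum_i\nu_i^{1/2}\leq d$ by (\ref{half}), and $\sum_i\nu_i\leq d$ by
Proposition \ref{trace} with $\tau=\rho$. H\"older's inequality gives
$\sum_i\nu_i^\alpha\leq d$, and Proposition \ref{weights} applies. The
claim is proved.

Apply $-\log(1-x)\leq x/(1-x)$ to the eigenvalues of $L_\mu$. Since
$M_\mu=I-L_\mu$, we get
$$
\log\Gamma(N,k)\leq\Bigl(1-\frac1{\delta k}\Bigr)^{-1}
\max\Bigl\{0,\frac{\sqrt{N+1}}{(1-4\delta)k}-1\Bigr\}.
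$$
Letting $k\to\infty$ and then $\delta\to0$ gives
$\limsup\Gamma(N,k)\leq\max\{1,e^{t-1}\}$. Corollary \ref{lower} gives
the matching lower limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
The bounds for every $k$ are in Corollaries \ref{lower} and
\ref{explicit}. It remains to show that
$\limsup4k^2\varepsilon_k\leq1$.

Fix $\rho$, with $n\geq2$. Since $0\leq L_\mu(A)\leq\Var_\rho(A)$, both
forms pass to the quotient of $M_{n,sa}$ by the observables of zero
variance. Let $A_1,\dots,A_N$ represent a basis of this quotient with
$C_\rho=I$.

Let $W$ be a real positive semidefinite $N\times N$ matrix of trace one.
Apply Corollary \ref{relative}, with $d=2\kappa$, to the observables
$\sum_j(W^{1/2})_{hj}A_j$. It gives a $k$-decomposition with
$\Tr(WL_\mu)\leq1/(4\kappa^2)$. Both $W$ and $L_\mu$ range over compact
convex sets of matrices, so the minimax theorem gives
$$
\min_\mu\|L_\mu\|=\min_\mu\max_W\Tr(WL_\mu)
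=\max_W\min_\mu\Tr(WL_\mu)\leq\frac1{4\kappa^2}.
$$
Hence a single $k$-decomposition satisfies
$L_\mu(A)\leq\Var_\rho(A)/(4\kappa^2)$ for all $A$. By (\ref{total}) and
Proposition \ref{red}, $4k^2\varepsilon_k\leq(1-4\delta)^{-2}$ for all
large $k$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Andai} A. Andai, Uncertainty principle with quantum Fisher
information, {\it J. Math. Phys.} 49 (2008), 012106.

\bibitem{Ballester} M. A. Ballester, Estimation of unitary quantum
operations, {\it Phys. Rev. A} 69 (2004), 022303.

\bibitem{Du} S. Du, S. Liu, M. Fadel, G. Vitagliano and Q. He,
Uncertainty relations between quantum Fisher information and entanglement
monotones, arXiv:2501.14595.

\bibitem{GII} P. Gibilisco, D. Imparato and T. Isola, A volume inequality
for quantum Fisher information and the uncertainty principle, {\it J.
Stat. Phys.} 130 (2008), 545--559.

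\bibitem{GII2} P. Gibilisco, D. Imparato and T. Isola, A Robertson-type
uncertainty principle and quantum Fisher information, {\it Linear Algebra
Appl.} 428 (2008), 1706--1724.

\bibitem{GLTZ} S. Goldstein, J. L. Lebowitz, R. Tumulka and N.
Zangh\`{\i}, On the distribution of the wave function for systems in
thermal equilibrium, {\it J. Stat. Phys.} 125 (2006), 1193--1221.

\bibitem{Hansen} F. Hansen, Metric adjusted skew information, {\it Proc.
Natl. Acad. Sci. USA} 105 (2008), 9909--9916.

\bibitem{JRW} R. Jozsa, D. Robb and W. K. Wootters, Lower bound for
accessible information in quantum mechanics, {\it Phys. Rev. A} 49
(1994), 668--677.

\bibitem{Leka} Z. L\'eka, A note on extremal decomposition of
covariances, arXiv:1408.2707.

\bibitem{LP} Z. L\'eka and D. Petz, Some decompositions of matrix
variances, {\it Probab. Math. Statist.} 33 (2013), 191--199.

\bibitem{Liu} K. Liu, Unbiased low-rank approximation for repeated
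matrix-vector multiplication: stability and optimal sampling,
arXiv:2611.00787.

\bibitem{Naikoo} J. Naikoo, Entanglement depth and ancilla efficiency in
quantum channel estimation, arXiv:2608.11042.

\bibitem{Pataki} G. Pataki, On the rank of extreme matrices in
semidefinite programs and the multiplicity of optimal eigenvalues, {\it
Math. Oper. Res.} 23 (1998), 339--358.

\bibitem{Petz} D. Petz, Monotone metrics on matrix spaces, {\it Linear
Algebra Appl.} 244 (1996), 81--96.

\bibitem{PV} D. Petz and D. Virosztek, A characterization theorem for
matrix variances, arXiv:1311.3908.

\bibitem{Reimann} P. Reimann, Typicality of pure states randomly sampled
according to the Gaussian adjusted projected measure, {\it J. Stat.
Phys.} 132 (2008), 921--935.

\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical
distribution of eigenvalues of a class of large dimensional random
matrices, {\it J. Multivariate Anal.} 54 (1995), 175--192.

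\bibitem{TH} B. M. Terhal and P. Horodecki, Schmidt number for density
matrices, {\it Phys. Rev. A} 61 (2000), 040301.

\bibitem{TP} G. T\'oth and D. Petz, Extremal properties of the variance
and the quantum Fisher information, {\it Phys. Rev. A} 87 (2013), 032324.

\bibitem{WQ} H. Wang and X. Qiu, Preparation incompatibility in
multiparameter quantum metrology, arXiv:2612.25851.

\bibitem{Welch} L. R. Welch, Lower bounds on the maximum cross
correlation of signals, {\it IEEE Trans. Inform. Theory} 20 (1974),
397--399.

\bibitem{YFG} B. Yadin, M. Fadel and M. Gessner, Metrological
complementarity reveals the Einstein-Podolsky-Rosen paradox, {\it Nat.
Commun.} 12 (2021), 2410.

\bibitem{Yu} S. Yu, Quantum Fisher information as the convex roof of
variance, arXiv:1302.5311.

\end{thebibliography}

\end{document}
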